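\documentclass[a4paper,11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}_2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
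\newcommand{\bU}{\mathbf{U}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IAC}{\mathrm{IAC}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\one}{\mathbf{1}}

\title{Momentum flips versus Metropolis adjusted trajectories:\\ a sharp comparison for a common integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of a discretized Langevin diffusion can be removed by testing every step and flipping the momentum upon rejection, as in Generalized Hamiltonian Monte Carlo (GHMC), or by testing a whole trajectory at once, as in Metropolis Adjusted Langevin Trajectories (MALT). We determine how much the flips can gain. Take any $C^1$ potential, any common step-size and damping, and any square integrable test function. At stationarity, the mean squared displacement per gradient over $n$ iterations of GHMC is at most $O(\log^2 n)$ times that of MALT with the best trajectory length. Two-dimensional targets attain this factor. The upper bound extends to lifted Metropolis samplers on general state spaces, and one truncated inverse square law for the length achieves it for all test functions. Up to logarithmic factors, the resulting reversible sampler inherits the lifted sampler's bounds on averaging time, finite sample variances and warm start mixing. Under positive damping it also inherits the integrated autocorrelations, up to an additive damping time. A finite example shows that no state-independent law of the length improves on the squared logarithm for spectral gaps or integrated autocorrelations, and that fixed, uniform and geometric lengths can lose a polynomial factor.
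\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Our aim is to estimate expectations under a density on $\R^d$ of the form
\[
\Pi(x)\propto\exp\{-\Phi(x)\},\qquad \Phi\in C^1(\R^d).
\]
Many Markov Chain Monte Carlo algorithms attach a velocity $v$ to the position $x$ and target $\Pi_*\triangleq\Pi\otimes\mathcal N_d(0,\bI_d)$. The velocity lets the chain keep its direction over many steps. A standard way to move the pair is the leapfrog map $\theta_h:(x,v)\mapsto(x',v')$ with step-size $h>0$,
\[
x'=x+hv-\tfrac{h^2}{2}\nabla\Phi(x),\qquad v'=v-\tfrac h2\big(\nabla\Phi(x)+\nabla\Phi(x')\big).
\]
Given a damping $\gamma\ge0$, one may apply before and after $\theta_h$ the partial refreshment
\begin{equation}\label{eq:O}
v\leftarrow\eta v+\sqrt{1-\eta^2}\,\xi,\qquad \eta=e^{-\gamma h/2},\quad \xi\sim\mathcal N_d(0,\bI_d).
\end{equation}
The result is the OBABO integrator of the kinetic Langevin diffusion. It costs one gradient per step, and in general it does not preserve $\Pi_*$.

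There are two ways to correct it. Generalized Hamiltonian Monte Carlo (GHMC) submits every leapfrog step to a Metropolis test, and reverses the velocity when the test fails; see \cite{horowitz}. It belongs to the family of non-reversible, or \emph{lifted}, Metropolis samplers; see \cite{andrieu-livingstone,dhn,gustafson}. Metropolis Adjusted Langevin Trajectories (MALT), proposed by Riou-Durand and Vogrinc \cite{malt}, draws a fresh velocity, runs the integrator for $\ell$ steps, and performs a single test. It is reversible, and for $\gamma=0$ it is Hamiltonian Monte Carlo (HMC); see \cite{duane}. Tests on whole stochastic paths are also used in molecular simulation; see \cite{ncmc}.

Which correction is more efficient? In \cite{malt} it is observed that a trajectory passes the single test at least as often as it passes all $\ell$ individual tests. The experiments there favour MALT, and the concluding section suggests that the trajectory-wise correction is the better one for skew-reversible processes in general. The observation does not settle the matter. A rejected trajectory is lost entirely, whereas GHMC keeps its progress and goes on moving after a flip. Over a long run, almost all of its displacement comes from paths that contain flips.

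Earlier results address different comparisons. Lifting can reduce a mixing or relaxation time to its square root at best; see \cite{clp,eberle-lorler}. Peskun-type orderings among skew-reversible kernels are given in \cite{andrieu-livingstone}, and lifted samplers are compared with one-step Metropolis samplers in \cite{gagnon-maire}. On Gaussian models, partial refreshment was found to gain only a constant factor over HMC; see \cite{kennedy-pendleton}. For smooth strongly log-concave targets with a Lipschitz Hessian, accelerated mixing was recently proved for a lifted Langevin sampler with a persistent acceptance variable \cite{bourabee-persistence,oberdorster}, and separately for HMC with random lengths \cite{bourabee-resonance}. The last reference also compares different laws of the length, up to an additive rejection error. We are not aware of a result that bounds the efficiency of GHMC by that of a trajectory sampler on a general target.

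We prove such a bound, and show that the worst-case advantage of momentum flips is a squared logarithm. There is no condition on the dimension, the curvature, the step-size or the acceptance rate. Throughout, the two corrections are applied to the same integrator. Our contributions are arranged as follows.

\begin{itemize}
\item In Section~\ref{sec:samplers}, we define both corrections for a general integrator, and introduce MALT with an inverse square law for the number of steps.
\item In Section~\ref{sec:comparison}, we show that the mean squared displacement per step over $n$ lifted iterations exceeds that of the best trajectory length by a factor $O(\log^2 n)$ at most. We derive comparisons of spectral gaps, integrated autocorrelations, finite sample variances and warm start mixing.
\item In Section~\ref{sec:optimality}, we show that GHMC attains this factor on two-dimensional targets. On a finite example, we show that the squared logarithm is also optimal for spectral gaps and integrated autocorrelations, and that the usual laws of the length lose a polynomial factor.
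\item In Section~\ref{sec:robustness}, we show that selecting a state along the trajectory gives a sampler that is moreover within a logarithmic factor of MALT with any length below a given cap.
\end{itemize}

Appendix~\ref{app:notation} collects the notation, and the remaining appendices contain the proofs.

\section{Metropolis adjusted trajectories and lifted samplers}\label{sec:samplers}

All spaces are standard Borel. Positions live in $\mathsf X$ and have target $\Pi$. Velocities live in $\mathsf V$ and have a law $\Gamma$ that is preserved by an involution $v\mapsto-v$. On $\mathsf Z\triangleq\mathsf X\times\mathsf V$ we set $\Pi_*\triangleq\Pi\otimes\Gamma$ and $\varphi(x,v)\triangleq(x,-v)$.

An \emph{integrator} is a sub-Markov kernel $\bQ$ on $\mathsf Z$. Its missing mass stands for a failed step, such as one that leaves the support of the target. The backward integrator is $\widehat\bQ(z,B)\triangleq\bQ(\varphi z,\varphi B)$. Cost is counted in steps of $\bQ$ or $\widehat\bQ$.

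\begin{assumption}\label{ass:integrator}
There is a measurable energy error $\cE:\mathsf Z^2\to\R$ such that
\[
\Pi_*(\dd z')\,\widehat\bQ(z',\dd z)=e^{-\cE(z,z')}\,\Pi_*(\dd z)\,\bQ(z,\dd z').
\]
\end{assumption}

OBABO satisfies Assumption~\ref{ass:integrator} for any $\Phi\in C^1(\R^d)$, $h>0$ and $\gamma\ge0$. Indeed \eqref{eq:O} is reversible and $\varphi\circ\theta_h$ is a volume preserving involution; see \cite{brve,malt}. The error is the change of $\Phi(x)+|v|^2/2$ during the leapfrog step, which depends on the positions only:
\begin{equation}\label{eq:energy}
\cE=\Phi(x')-\Phi(x)-\tfrac12(x'-x)^\top\big(\nabla\Phi(x')+\nabla\Phi(x)\big)+\tfrac{h^2}{8}\big(|\nabla\Phi(x')|^2-|\nabla\Phi(x)|^2\big).
\end{equation}
Along a trajectory $z_0,\dots,z_\ell$ with positions $x_0,\dots,x_\ell$, we write $\Delta_i\triangleq\sum_{j=1}^i\cE(z_{j-1},z_j)$. Algorithm~\ref{alg:malt} is the sampler of \cite{malt}, with the number of steps drawn from a law $q$.

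\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Current position $x$, integrator $\bQ$, law $q$ on $\{1,2,\dots\}$.}
draw $\ell\sim q$ and $v\sim\Gamma$, and set $z_0\gets(x,v)$\;
\For{$i\gets1$ \KwTo $\ell$}{draw $z_i$ from $\bQ(z_{i-1},\cdot)$; if the step fails, return $x$\;}
return $x_\ell$ with probability $1\wedge e^{-\Delta_\ell}$, and $x$ otherwise\;
\caption{One iteration of MALT with a random length}\label{alg:malt}
\end{algorithm}

We write $\bP_\ell$ for its kernel when the length is fixed, and $\bP_q\triangleq\sum_\ell q(\ell)\bP_\ell$. The cost of one iteration is $c(q)\triangleq\sum_\ell\ell q(\ell)$. For an integer cap $L\ge1$, we denote by $\bP^\star$ the kernel obtained with the \emph{inverse square law}
\[
q^\star(\ell)\propto\ell^{-2},\qquad 1\le\ell\le L.
\]
Its cost is at most $H_L\triangleq\sum_{\ell\le L}1/\ell\le1+\log L$. This law spends a comparable effort on every dyadic range of lengths. The same principle appears in restart schedules and in random search; see \cite{guinard-korman,luby,viswanathan}.

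We now turn to lifted samplers. We allow them to carry auxiliary variables. Their state space is $\mathsf E=\mathsf Z\times\mathsf Y$, with a probability measure $\nu=\Pi_*\otimes\nu_{\mathsf Y}$, and $\varphi$ acts on the first factor. A sub-Markov kernel $\bA$ on $\mathsf E$ is \emph{skew-reversible} if $\nu(\dd e)\bA(e,\dd e')$ is invariant under $(e,e')\mapsto(\varphi e',\varphi e)$.

\begin{assumption}\label{ass:lifted}
The lifted sampler has kernel $\bK=\bO\bM\bO$, where
\[
\bM(e,\cdot)=\bA(e,\cdot)+\big(1-\bA(e,\mathsf E)\big)\,\delta_{\varphi e}.
\]
Here $\bO$ is a skew-reversible Markov kernel that does not change the position, and $\bA$ is a skew-reversible sub-Markov kernel. Accepted moves follow the integrator: the kernel $\bG\triangleq\bO\bA\bO$ satisfies $\bG((z,y),B\times\mathsf Y)\le\bQ(z,B)$ for all $z$, $y$ and $B$.
\end{assumption}

We say that a \emph{flip} occurs when the second term of $\bM$ is used. The kernel $\bK$ is skew-reversible, so it preserves $\nu$. We charge it one step per iteration. Here are three examples.

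\begin{itemize}
\item GHMC, with $\bQ$ the OBABO integrator. The kernel $\bO$ is \eqref{eq:O}, and $\bA$ applies $\theta_h$ with probability $1\wedge e^{-\cE}$. Merging consecutive refreshments gives the usual form with persistence $\eta^2$.
\item The generic lifted Metropolis sampler, with $\bO=\bI$ and $\bA=(1\wedge e^{-\cE})\bQ$. The guided walk of \cite{gustafson} is an instance.
\item GHMC with a persistent acceptance variable, in the spirit of \cite{neal2020}. Here $\nu_{\mathsf Y}$ is the standard exponential law, and $\bA$ maps $(z,y)$ to $(\theta_hz,y-\cE)$ whenever $y>\cE$. The kernel $\bO$ applies \eqref{eq:O} and redraws $y$ with some fixed probability.
\end{itemize}

Let $(X_t)$ be the positions of a stationary chain with kernel $\bT$. For $g\in\LL(\Pi)$ we set
\[
\cD(\bT^n,g)\triangleq\tfrac12\,\E\big[(g(X_n)-g(X_0))^2\big].
\]
For $n=1$ this is the Dirichlet form of $\bT$. Up to the factor $1/2$, the ratio $\cD(\bP_\ell,g)/\ell$ is the efficiency criterion used in \cite[Section 3]{malt}.

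\begin{proposition}\label{prop:domination}
Under Assumptions~\ref{ass:integrator} and \ref{ass:lifted}, each $\bP_\ell$ is reversible with respect to $\Pi$. Moreover, for any $g\in\LL(\Pi)$ the stationary lifted sampler satisfies
\[
\tfrac12\,\E\big[(g(X_\ell)-g(X_0))^2\,\one\{\text{no flip in the first $\ell$ iterations}\}\big]\le\cD(\bP_\ell,g).
\]
\end{proposition}

The proof is in Appendix~\ref{app:samplers}. This is the general form of the observation made in \cite{malt}. It expresses the maximality of the Metropolis rule, applied on the space of trajectories; see \cite{tierney}. The next section removes the indicator.

\section{Comparison for arbitrary targets}\label{sec:comparison}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:integrator} and \ref{ass:lifted} hold. Then for any $g\in\LL(\Pi)$ and $n\ge1$,
\begin{equation}\label{eq:main}
\frac{\cD(\bK^n,g)}{n}\;\le\;\frac{40}{3}\,H_n\sum_{\ell=1}^n\frac{\cD(\bP_\ell,g)}{\ell^2}\;\le\;14\,H_n^2\,\max_{\ell\le n}\frac{\cD(\bP_\ell,g)}{\ell}.
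\end{equation}
In particular, if the cap satisfies $L\ge n$, then
\begin{equation}\label{eq:star}
\cD(\bK^n,g)\le22\,nH_n\,\cD(\bP^\star,g).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The flips cut the lifted chain into runs, each of which is a trajectory of the integrator. A triangle inequality over the runs would lose a factor equal to their number. We avoid this loss because, seen from a flip, the past and the future have the same law. The increments over successive runs therefore add up diffusively. This step adapts the forward-backward martingale method of \cite{lyons-zheng,npss}. It remains to control the values of $g$ at the ends of the runs, which may be very atypical states. A trace inequality does so at the price of one logarithm. The second logarithm is the cost of the inverse square law.

The best length in \eqref{eq:main} depends on $g$. In contrast, \eqref{eq:star} holds for all functions with a single sampler, and this lets us pass to the usual measures of performance. For a stationary chain with kernel $\bT$ and a non-constant $f\in\LL(\Pi)$, let $\hat f_N\triangleq N^{-1}\sum_{t=1}^Nf(X_t)$ and define
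\[
\IAC_f(\bT)\triangleq\limsup_{N\to\infty}\frac{N\Var(\hat f_N)}{\Var_\Pi(f)},\qquad
\sigma_N^2(f,\bT)\triangleq\max_{n\le N}\,n\Var(\hat f_n).
\]
The \emph{averaging time} $\tau$ of $\bK$ is the least $N$ such that $\Var(\hat f_N)\le\Var_\Pi(f)/2$ for every $f\in\LL(\Pi)$; see \cite{chatterjee} for a closely related notion. For a $\Pi$-reversible kernel $\bT$ we write $\Gap(\bT)\triangleq\inf_g\cD(\bT,g)/\Var_\Pi(g)$. For such kernels and centered $f$, the spectral theorem gives the classical formula (see \cite{kipnis-varadhan})
\begin{equation}\label{eq:variational}
1+\IAC_f(\bT)=\frac{2}{\|f\|^2}\,\sup_{g}\frac{\langle f,g\rangle^2}{\cD(\bT,g)}\le\frac{2}{\Gap(\bT)},
\end{equation}
with the convention $0/0=0$.

\begin{theorem}\label{thm:transfer}
Suppose that Assumptions~\ref{ass:integrator} and \ref{ass:lifted} hold, and let $\bP^\star$ have cap $L$.
\begin{enumerate}
\item[(i)] If $\tau\le L$, then $\Gap(\bP^\star)\ge1/(15\,\tau H_\tau)$.
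\item[(ii)] Suppose that
\begin{equation}\label{eq:damping}
\langle u,\bK u\rangle\le(1-1/L)\|u\|^2\quad\text{for all $u\in\LL(\nu)$ with $u\circ\varphi=-u$.}
\end{equation}
Then every non-constant $f\in\LL(\Pi)$ satisfies
\[
1+\IAC_f(\bP^\star)\le200\,H_L\big(\IAC_f(\bK)+3L\big).
\]
\item[(iii)] If $N\le L$, then every $f\in\LL(\Pi)$ satisfies $\sigma_N^2(f,\bP^\star)\le75\,H_N^3\,\sigma_N^2(f,\bK)$.
\item[(iv)] Let $n\le L$ and $s\in(0,1/2]$. Suppose that whenever $s\le\Pi(B)\le1/2$, the lifted sampler started from $\nu$ conditioned on $X_0\in B$ has $\|\mathrm{Law}(X_n)-\Pi\|_{\rm TV}\le1/4$. Then for any initial law $\rho\le w\Pi$ and any $k\ge0$,
\[
\chi^2\Big(\rho\big(\tfrac{\bI+\bP^\star}{2}\big)^k\,\Big\|\,\Pi\Big)\le w\exp\Big\{-\frac{k}{1408\,nH_n}\Big\}+2sw^2.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. To convert iterations of $\bP^\star$ into steps, multiply by $H_L$. Point (i) with $L=\tau$ says that if a lifted sampler averages in $\tau$ steps, then Algorithm~\ref{alg:malt} relaxes in $O(\tau\log^2\tau)$ steps.

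Point (ii) applies to GHMC with any $\gamma>0$. A function that is odd in $v$ has zero mean given $x$, so \eqref{eq:O} contracts its norm by a factor $\eta$. Hence $\langle u,\bK u\rangle\le\|\bO u\|^2\le e^{-\gamma h}\|u\|^2$, and \eqref{eq:damping} holds with $L=\lceil(1-e^{-\gamma h})^{-1}\rceil$. This cap is the number of steps over which the velocity is forgotten, and it does not depend on the target. For every $C^1$ potential and every test function we obtain
\[
c(q^\star)\,\IAC_f(\bP^\star)\le200\,(1+\log L)^2\,\big(\IAC_f(\mathrm{GHMC})+3L\big).
\]
The additive term only matters for functions that GHMC averages in less than one damping time. Point (iii) needs neither damping nor an additive term, but it uses two more logarithms. Point (iv), with $s$ of order $\varepsilon^2/w^2$, turns a warm start mixing bound for a lifted sampler into one for the lazy version of Algorithm~\ref{alg:malt}, at accuracy $\varepsilon$.

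No converse holds. Take $\mathsf X=\Z/4\Z$ with weights proportional to $(1,\varepsilon,1,\varepsilon)$, a uniform velocity $v=\pm1$, and the integrator $(x,v)\mapsto(x+v,v)$. A lifted sampler must cross a light site to go from one heavy site to the other, so $\tau$ is at least of order $1/\varepsilon$. With $L=2$, the gap of $\bP^\star$ tends to $2/5$ as $\varepsilon\to0$.

\section{Optimality of the squared logarithm}\label{sec:optimality}

Both examples below consist of long channels that merge shortly before a dead end. A lifted sampler runs down one channel, is flipped at the dead end, and may come back up another. A trajectory sampler has to stop close to the dead end in order to turn around, and finding that small region is expensive.

\subsection{A target on which GHMC beats every trajectory length}

\begin{theorem}\label{thm:ghmc}
There is a constant $c>0$ such that the following holds for all large $n$. Let $h=1$ and $\gamma=n^{-2}$. There exist a potential $\Phi\in C^1(\R^2)$ with Lipschitz gradient and a bounded function $g$ for which the kernels $\bK$ of GHMC and $\bP_\ell$ of MALT satisfy
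\[
\frac{\cD(\bK^n,g)}{n}\ge\frac{c\log^2n}{n},\qquad\qquad\sup_{\ell\ge1}\frac{\cD(\bP_\ell,g)}{\ell}\le\frac9n.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ghmc}. The dead end is a wall that is too stiff for the step-size. Theorems~\ref{thm:main} and \ref{thm:ghmc} identify $\log^2n$ as the largest possible advantage of GHMC over MALT for this criterion, at equal step-size and damping. In particular, the ordering of acceptance probabilities does not give an ordering of efficiencies, even up to a constant.

\subsection{A finite example: necessity of heavy-tailed lengths}

Fix $n\ge2$. Let $\mathsf X=\{x\in\Z:|x|<n\}$, with $\Pi(0)=1/n$ and $\Pi(x)=1/(2n)$ for $x\ne0$. We view $\mathsf X$ as two arms attached to a hub at $0$. The velocity is uniform on $\{-1,1\}$ and is radial. Let $\bU$ be the kernel that keeps $v$ and moves the particle to distance $|x|+v$ from the hub. The particle stays on its arm, or picks an arm uniformly if it leaves the hub. The step fails if $|x|+v\notin\{0,\dots,n-1\}$.

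Let $\bO$ reverse the velocity with probability $p=1/(96n)$, and take $\bQ=\bO\bU\bO$ and $\bA=\bU$. The kernel $\bU$ is skew-reversible, so Assumptions~\ref{ass:integrator} and \ref{ass:lifted} hold with $\cE=0$.

Our lower bound covers more than Algorithm~\ref{alg:malt}. A \emph{trajectory kernel of length $\ell$} is any $\Pi$-reversible kernel $\bT_\ell$ of the following form. It draws a fresh velocity, and runs $\bQ$ and $\widehat\bQ$ from the resulting state for $\ell$ steps each, or until failure. It then selects, by any rule, the current position or one of those visited.

\begin{theorem}\label{thm:finite}
In this example, let $f(x)=\mathrm{sign}(x)$.
\begin{enumerate}
\item[(i)] The lifted sampler satisfies $\tau\le16n$ and $\IAC_f(\bK)\le16n$, and \eqref{eq:damping} holds with $L=48n$.
\item[(ii)] Let $\bT=\sum_\ell q(\ell)\bT_\ell$ be a mixture of trajectory kernels, where $q$ has mean $m_1<\infty$ and second moment $m_2\le\infty$. Then
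\[
\frac{2m_1}{\Gap(\bT)}\ge m_1\big(1+\IAC_f(\bT)\big)\ge\max\Big\{\frac{n\log^2n}{8},\ \frac{m_1}{3\sqrt{m_2}}\,n^{3/2}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The first lower bound matches the cost $O(n\log^2n)$ given by points (i) and (ii) of Theorem~\ref{thm:transfer}. Tuning $q$ to the target cannot improve on that order. The second bound is of order $n^{3/2}$ for fixed, uniform and geometric lengths, whatever their mean. The law of the length must therefore be spread over many scales for Theorem~\ref{thm:transfer} to hold in the generality of Assumptions~\ref{ass:integrator} and \ref{ass:lifted}.

\section{Robustness to the trajectory length}\label{sec:robustness}

The kernel $\bP^\star$ competes with every lifted sampler. It may still lose to MALT with a well chosen length, if the energy error is small at that length only. Selecting a state along the trajectory removes this possibility. We borrow the device from windowed and multinomial HMC; see \cite{betancourt,neal1994}.

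Suppose that $\bQ$ never fails, as is the case for OBABO. Let $\bS_\ell$ be the following kernel. Draw $i$ uniformly in $\{0,\dots,\ell\}$, and let $z_i$ be the current position with a fresh velocity. Generate $z_{i+1},\dots,z_\ell$ with $\bQ$ and $z_{i-1},\dots,z_0$ with $\widehat\bQ$. Move to $x_j$ with probability proportional to $e^{-\Delta_j}$. With $J$ the least integer such that $2^J\ge2L$, we set
\[
\bS\triangleq\frac{1}{1-2^{-J}}\sum_{j=1}^J2^{-j}\,\bS_{2^j}.
\]

\begin{proposition}\label{prop:robust}
Suppose that $\bQ$ is a Markov kernel satisfying Assumption~\ref{ass:integrator}. Then $\bS$ is reversible with respect to $\Pi$, and uses at most $\log_2L+3$ steps per iteration on average. For any law $q$ on $\{1,\dots,L\}$ and any $g\in\LL(\Pi)$,
\[
\cD(\bP_q,g)\le16\,c(q)\,\cD(\bS,g),\qquad\cD(\bP^\star,g)\le8\,\cD(\bS,g).
\]
\end{proposition}

The proof is in Appendix~\ref{app:robust}. By \eqref{eq:variational}, the first inequality gives
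\[
1+\IAC_f(\bS)\le16\,c(q)\big(1+\IAC_f(\bP_q)\big)
\]
for every $f$. By this measure, tuning the length of MALT below the cap gains at most $O(\log L)$ per step over $\bS$, even if it is tuned for each test function separately. The proof of Theorem~\ref{thm:transfer} uses only the reversibility of $\bP^\star$ and \eqref{eq:star}. By the second inequality, that theorem also holds for $\bS$, with its constants $15$, $200$, $75$ and $1408$ multiplied by $8$.

\section{Discussion}

For a given integrator, a single test per trajectory recovers the efficiency of momentum flips up to logarithmic factors, provided that the length is suitably randomized. It can also do arbitrarily better. This confirms the suggestion of \cite{malt} with two amendments: a squared logarithm must be allowed, and for general integrators a fixed length does not suffice. The inequality can be read in both directions. Guarantees for a lifted sampler pass to Algorithm~\ref{alg:malt}, and a function that is slow for all trajectory lengths is slow for every lifted sampler.

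Several limits should be kept in mind. Our constants are not optimized, so the results concern orders of magnitude. They apply at stationarity or from a warm start. For GHMC itself we prove the sharpness of Theorem~\ref{thm:main} only; sharpness for spectral gaps and integrated autocorrelations is proved on the finite example. We do not claim that the logarithms in points (iii) and (iv) of Theorem~\ref{thm:transfer} are optimal. Finally, samplers that keep their momentum after a rejection, such as those of \cite{campos,tcv}, do not satisfy Assumption~\ref{ass:lifted} for their original proposal. It would be interesting to extend the comparison to them, and to know whether the logarithms disappear for log-concave targets.

\appendix

\section{Table of notations}\label{app:notation}

\begin{center}
\begin{tabular}{|c|c|p{9.6cm}|}
\hline
\textbf{Notation}&\textbf{Section}&\textbf{Meaning}\\
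\hline
$\Pi,\ \Pi_*,\ \nu$&1, 2&Target of the position, of $(x,v)$, and of the lifted sampler\\
$\bQ,\ \widehat\bQ$&2&Forward and backward integrators\\
$\cE,\ \Delta_i$&2&Energy error of one step, and of the first $i$ steps\\
$\bP_\ell,\ \bP_q,\ \bP^\star$&2&Algorithm~\ref{alg:malt} with length $\ell$, law $q$, inverse square law\\
$c(q),\ L,\ H_n$&2&Mean length, cap on the length, harmonic number\\
$\bK,\ \bG$&2&Lifted sampler, and its part without a flip\\
$\cD(\bT^n,g)$&2&Half the mean squared displacement of $g$ over $n$ iterations\\
$\IAC_f,\ \sigma_N^2,\ \tau$&3&Integrated autocorrelation, finite sample variance, averaging time\\
$\langle\cdot,\cdot\rangle,\ \|\cdot\|$&3&Scalar product and norm of real $\LL(\Pi)$ or $\LL(\nu)$\\
$\bS_\ell,\ \bS$&5&Samplers that select a state along the trajectory\\
$\|\cdot\|_2$&C&$\LL$-norm of a random variable\\
\hline
\end{tabular}
\end{center}

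\section{Proofs of Section 2}\label{app:samplers}

\subsection{Proof of Proposition~\ref{prop:domination}}

For $0\le i\le\ell$, consider the measure of a trajectory grown in both directions from index $i$,
\[
\mu_{\ell,i}(\dd z_{0:\ell})\triangleq\Pi_*(\dd z_i)\prod_{j=1}^i\widehat\bQ(z_j,\dd z_{j-1})\prod_{j=i+1}^\ell\bQ(z_{j-1},\dd z_j),\qquad\mu_\ell\triangleq\mu_{\ell,0}.
\]
Assumption~\ref{ass:integrator} gives $\mu_{\ell,i}=e^{-\cE(z_{i-1},z_i)}\mu_{\ell,i-1}$, and so
\begin{equation}\label{eq:shift}
\mu_{\ell,i}=e^{-\Delta_i}\mu_\ell.
\end{equation}
The involution $\beta(z_{0:\ell})\triangleq(\varphi z_\ell,\dots,\varphi z_0)$ exchanges $\mu_\ell$ and $\mu_{\ell,\ell}$. At stationarity, the accepted trajectories of Algorithm~\ref{alg:malt} have measure $(1\wedge e^{-\Delta_\ell})\mu_\ell=\mu_\ell\wedge\mu_{\ell,\ell}$. This measure is invariant under $\beta$. Hence $\bP_\ell$ is reversible, and
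\begin{equation}\label{eq:dirichlet}
\cD(\bP_\ell,g)=\tfrac12\int(g(x_\ell)-g(x_0))^2\,\dd(\mu_\ell\wedge\mu_{\ell,\ell}).
\end{equation}

On the event that no flip occurs, the first $\ell$ lifted iterations have measure $\nu(\dd e_0)\prod_{j}\bG(e_{j-1},\dd e_j)$. Let $\kappa_\ell$ be its image on $\mathsf Z^{\ell+1}$. Applying the bound of Assumption~\ref{ass:lifted} to $e_\ell,e_{\ell-1},\dots,e_1$ in turn gives $\kappa_\ell\le\mu_\ell$. The kernel $\bG$ is skew-reversible, so $\kappa_\ell$ is invariant under $\beta$. Therefore $\kappa_\ell\le\mu_{\ell,\ell}$ as well, and \eqref{eq:dirichlet} concludes. \qed

\section{Proofs of Section 3}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the trace inequality.

\begin{lemma}\label{lem:trace}
For $k\ge1$ and real numbers $y_0,\dots,y_k$,
\[
\max_{i,j}\,(y_j-y_i)^2\le\frac43H_k\sum_{0\le i<j\le k}\frac{(y_j-y_i)^2}{(j-i)^2}.
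\]
\end{lemma}

\begin{proof}
Call $R$ the sum on the right, and let $\bar y_j$ be the average of $y_0,\dots,y_j$. Then
\[
\bar y_k-y_0=\sum_{j=1}^k(\bar y_j-\bar y_{j-1})=\sum_{j=1}^k\sum_{i<j}\frac{y_j-y_i}{j(j+1)}.
\]
The Cauchy--Schwarz inequality gives
\[
(\bar y_k-y_0)^2\le R\sum_{j=1}^k\sum_{i<j}\frac{(j-i)^2}{j^2(j+1)^2}=R\sum_{j=1}^k\frac{2j+1}{6j(j+1)}\le\frac{H_k}{3}R.
\]
By symmetry the same bound holds for $(\bar y_k-y_k)^2$. Thus $(y_k-y_0)^2\le\frac43H_kR$. Applying this to $y_i,\dots,y_j$ proves the lemma.
\end{proof}

Fix $n$ and $g$, and put $\Sigma\triangleq\sum_{\ell\le n}\cD(\bP_\ell,g)/\ell^2$.

\emph{Step 1: time reversal.} Realize the stationary lifted chain for all $t\in\Z$, with its intermediate states:
\[
e_t\xrightarrow{\ \bO\ }a_t\xrightarrow{\ \bM\ }b_t\xrightarrow{\ \bO\ }e_{t+1}.
\]
Let $F_t=1$ if iteration $t$ is a flip, and $F_t=0$ otherwise. Write $g_t=g(X_t)$, where $X_t$ is the position of $e_t$. When $F_t=1$ we have $b_t=\varphi a_t$ and $g_{t+1}=g_t$.

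The kernels $\bO$ and $\bA$ are skew-reversible. So is the flip part of $\bM$, since each pair $(a,\varphi a)$ is fixed by $(e,e')\mapsto(\varphi e',\varphi e)$. Hence the process
\begin{equation}\label{eq:reversal}
(e_t',a_t',b_t',F_t')\triangleq(\varphi e_{-t},\ \varphi b_{-t-1},\ \varphi a_{-t-1},\ F_{-t-1})
\end{equation}
has the same law as the original one. If $F_t'=1$, then $a_t'=a_{-t-1}$. In other words, the reversal leaves unchanged the state at which a flip occurs.

\emph{Step 2: increments between flips.} Let $t^+$ be the first flip time after $t$, and $t^-$ the last one before $t$. Either may be infinite. Define
\[
\xi_t^\pm\triangleq F_t\,(g_{t^\pm}-g_t)\,\one\{|t^\pm-t|\le n\}.
\]
When $F_t=1$, let $W_t^+$ and $W_t^-$ be the oscillations (maximum minus minimum) of $j\mapsto g_j$ on the respective ranges
\[
t+1\le j\le\min(t^+,t+n),\qquad\max(t^-+1,\,t+1-n)\le j\le t.
\]
When $F_t=0$, set $W_t^\pm=0$. Since $g$ does not change during a flip, $|\xi_t^\pm|\le W_t^\pm$. The variables $(\xi_t^+,W_t^+)$ of the reversed process are $(\xi_{-t-1}^-,W_{-t-1}^-)$. Thus $\omega\triangleq\|W_t^\pm\|_2$ depends neither on $t$ nor on the sign.

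Let $\mathcal F_t$ be generated by the process up to and including $(b_t,F_t)$. By the Markov property, $\E[\xi_t^+\mid\mathcal F_t]=m_t$, where $m_t\triangleq F_t\,m(a_t)$ for some measurable function $m$. Let $s<t$. On $\{F_t=1\}$ we have $s^+\le t$, so $F_t(\xi_s^+-m_s)$ is $\mathcal F_t$-measurable. Since $\xi_t^+-m_t$ vanishes when $F_t=0$,
\[
\E\big[(\xi_s^+-m_s)(\xi_t^+-m_t)\big]=\E\big[F_t(\xi_s^+-m_s)\,\E[\xi_t^+-m_t\mid\mathcal F_t]\big]=0.
\]
The variables $\xi_t^+-m_t$ are therefore orthogonal, with norms at most $\omega$. By Step 1, the variable $m_t$ of the reversed process is $m_{-t-1}$. So the variables $\xi_t^--m_t$, with the same centering, are also orthogonal with norms at most $\omega$. Subtracting the two sums, we obtain
\begin{equation}\label{eq:martingale}
\Big\|\frac12\sum_{t=0}^{n-1}(\xi_t^+-\xi_t^-)\Big\|_2\le\sqrt n\,\omega.
\end{equation}

\emph{Step 3: paths with a flip.} Let $C$ be the event that a flip occurs at some time in $\{0,\dots,n-1\}$. On $C$, let $s$ and $u$ be the first and last such times. Telescoping gives
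\[
\sum_{t=0}^{n-1}\xi_t^+=g_u-g_s+\xi_u^+,\qquad\sum_{t=0}^{n-1}\xi_t^-=g_s-g_u+\xi_s^-.
\]
Consequently,
\[
g_n-g_0=\frac12\sum_{t=0}^{n-1}(\xi_t^+-\xi_t^-)+\Big(g_n-g_u-\tfrac12\xi_u^+\Big)+\Big(g_s+\tfrac12\xi_s^--g_0\Big).
\]
The index $n$ lies in the range that defines $W_u^+$, and $g_u+\frac12\xi_u^+$ is an average of values of $g$ on that range. So the second term is at most $W_u^+$ in absolute value. In the same way, the third is at most $W_s^-$. Each of $(W_u^+)^2$ and $(W_s^-)^2$ is bounded by the corresponding sum over $0\le t<n$, which has mean $n\omega^2$. Together with \eqref{eq:martingale}, this yields
\begin{equation}\label{eq:withflip}
\E\big[(g_n-g_0)^2\one_C\big]\le9n\omega^2.
\end{equation}

\emph{Step 4: runs without a flip.} Lemma~\ref{lem:trace} gives
\[
\omega^2\le\frac43H_n\sum_{1\le i<j\le n}\frac{\E\big[(g_j-g_i)^2\,\one\{F_0=1,\ F_1=\dots=F_{j-1}=0\}\big]}{(j-i)^2}.
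\]
Fix $\ell=j-i$ and shift time by $-i$. The event becomes: the last flip before time $0$ occurs at time $-i$, and $F_0=\dots=F_{\ell-1}=0$. These events are disjoint as $i$ varies. By Proposition~\ref{prop:domination}, the sum over $i$ of the numerators is at most $2\cD(\bP_\ell,g)$. Hence $\omega^2\le\frac83H_n\Sigma$.

On the complement of $C$, we apply Lemma~\ref{lem:trace} to $g_0,\dots,g_n$. Each lag $\ell$ occurs at most $n$ times, so Proposition~\ref{prop:domination} gives $\E[(g_n-g_0)^2\one_{C^c}]\le\frac83nH_n\Sigma$. Adding \eqref{eq:withflip}, we get
\[
2\,\cD(\bK^n,g)\le10\cdot\tfrac83\,nH_n\Sigma.
\]
This is the first inequality of \eqref{eq:main}. The second follows from $\Sigma\le H_n\max_{\ell\le n}\cD(\bP_\ell,g)/\ell$. For $n\le L$ we have $\Sigma\le\frac{\pi^2}{6}\cD(\bP^\star,g)$, and $\frac{40}{3}\cdot\frac{\pi^2}{6}\le22$ proves \eqref{eq:star}. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

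We abbreviate $\cD^\star(g)\triangleq\cD(\bP^\star,g)$, and regard functions of the position as elements of $\LL(\nu)$.

\textbf{Point (i).} Expanding the variance of $\hat g_N$ gives
\begin{equation}\label{eq:averaging}
\Var_\Pi(g)-\Var(\hat g_N)=\frac1{N^2}\sum_{i,j=1}^N\cD(\bK^{|i-j|},g).
\end{equation}
Take $N=\tau$, and use \eqref{eq:star} with $N^{-2}\sum_{i,j}|i-j|\le N/3$. We obtain $\frac12\Var_\Pi(g)\le\frac{22}{3}\tau H_\tau\cD^\star(g)$, which proves the claim.

\textbf{Point (ii).} Let $f$ be centered with $\|f\|=1$. We may assume that $S^2\triangleq(1+\IAC_f(\bK))/2$ is finite. For $u\in\LL(\nu)$, write $\mathcal K(u)\triangleq\langle u,(\bI-\bK)u\rangle\ge0$.

For $\lambda\in(0,1)$ let $u_\lambda\triangleq(\bI-\lambda\bK)^{-1}f$. Summing geometric series gives
\[
2\langle f,u_\lambda\rangle-1=(1-\lambda)^2\sum_{N\ge1}N\lambda^{N-1}\cdot N\Var(\hat f_N).
\]
The weights $(1-\lambda)^2N\lambda^{N-1}$ sum to one, and each tends to zero as $\lambda\to1$. Hence $\limsup_{\lambda\to1}\langle f,u_\lambda\rangle\le S^2$. On the other hand, $f=(1-\lambda)u_\lambda+\lambda(\bI-\bK)u_\lambda$, so that
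\[
\langle f,u_\lambda\rangle=(1-\lambda)\|u_\lambda\|^2+\lambda\,\mathcal K(u_\lambda).
\]
It follows that $(1-\lambda)u_\lambda\to0$, and therefore
\begin{equation}\label{eq:poisson}
(\bI-\bK)u_\lambda\to f\ \text{ in }\LL(\nu),\qquad\limsup_{\lambda\to1}\mathcal K(u_\lambda)\le S^2.
\end{equation}

Write $u=u_++u_-$ for the decomposition into even and odd parts under $\varphi$. By skew-reversibility, the bilinear form $B(u,w)\triangleq\langle u\circ\varphi,(\bI-\bK)w\rangle$ is symmetric. We have $B(u_\pm,u_\pm)=\pm\mathcal K(u_\pm)$, so the Cauchy--Schwarz inequality applies to $B$ on even functions and to $-B$ on odd functions. Symmetry also gives
\[
\mathcal K(u)=B(u_+-u_-,u_++u_-)=\mathcal K(u_+)+\mathcal K(u_-).
\]
By \eqref{eq:damping}, $\|u_-\|^2\le L\,\mathcal K(u)$. For any $u,w\in\LL(\nu)$ we deduce that
\begin{align*}
|\langle w_+,(\bI-\bK)u\rangle|&=|B(w_+,u_+)-B(w_-,u_-)+B(u_-,w)|\\
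&\le\mathcal K(u)^{1/2}\Big(\mathcal K(w)^{1/2}+\sqrt L\,\|(\bI-\bK)w\|\Big).
\end{align*}
Take $u=u_\lambda$ and let $\lambda\to1$. Since $f$ is even, \eqref{eq:poisson} yields
\begin{equation}\label{eq:fw}
|\langle f,w\rangle|\le S\Big(\mathcal K(w)^{1/2}+\sqrt L\,\|(\bI-\bK)w\|\Big).
\end{equation}

Given $g\in\LL(\Pi)$, choose $w\triangleq(\bI+L(\bI-\bK))^{-1}g$. Then $(\bI-\bK)w=(g-w)/L$, and
\[
\mathcal K(w)+\frac{\|g-w\|^2}{L}=\frac{\langle g,g-w\rangle}{L}.
\]
Combining \eqref{eq:fw} with $|\langle f,g-w\rangle|\le\|g-w\|$ gives
\begin{equation}\label{eq:fg}
\langle f,g\rangle^2\le\Big(S\,\mathcal K(w)^{1/2}+(S+\sqrt L)\frac{\|g-w\|}{\sqrt L}\Big)^2\le(3S^2+2L)\,\frac{\langle g,g-w\rangle}{L}.
\end{equation}

We have $w=\E[\bK^Rg]$, where $R$ is geometric on $\{0,1,\dots\}$ with $\E[R]=L$ and $\E[R^2]=2L^2+L$. Thus $\langle g,g-w\rangle=\E[\cD(\bK^R,g)]$. Cut $r$ iterations into $\lceil r/L\rceil$ blocks of length at most $L$. The Cauchy--Schwarz inequality and \eqref{eq:star} give
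\[
\cD(\bK^r,g)\le22\,r\lceil r/L\rceil H_L\cD^\star(g).
\]
Moreover $\E[R\lceil R/L\rceil]\le\E[R(R+L-1)]/L=3L$. So \eqref{eq:fg} becomes $\langle f,g\rangle^2\le66H_L(3S^2+2L)\cD^\star(g)$. By \eqref{eq:variational},
\[
1+\IAC_f(\bP^\star)\le H_L\big(198\,\IAC_f(\bK)+198+264L\big)\le200H_L\big(\IAC_f(\bK)+3L\big).
\]

\textbf{Point (iii).} Let $f$ be centered, let $\sigma^2=\sigma_N^2(f,\bK)$, and let $g\in\LL(\Pi)$. For the lifted chain, write $\hat f_n'$ and $\hat g_n'$ for the averages over times $n+1,\dots,2n$. Stationarity gives
\[
\E[\hat f_n\hat g_n]-\E[\hat f_{2n}\hat g_{2n}]=\tfrac14\E\big[(\hat f_n-\hat f_n')(\hat g_n-\hat g_n')\big].
\]
For $n\le N$ we have $\|\hat f_n-\hat f_n'\|_2\le2\sigma/\sqrt n$ and $\|\hat g_n-\hat g_n'\|_2^2\le2\cD(\bK^n,g)$. By \eqref{eq:star}, the right side is at most $\sigma(11H_N\cD^\star(g))^{1/2}$ in absolute value. Let $J=\lfloor\log_2N\rfloor$, and sum over $n=1,2,\dots,2^{J-1}$. Since $2^J>N/2$,
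\[
|\langle f,g\rangle|\le\sigma\sqrt{2/N}\,\|g\|+\sigma J\big(11H_N\cD^\star(g)\big)^{1/2}.
\]
Hence $\langle f,g\rangle^2\le\sigma^2(2+11J^2H_N)\big(\|g\|^2/N+\cD^\star(g)\big)$. Choosing $g=(N^{-1}\bI+\bI-\bP^\star)^{-1}f$ gives
\[
\int\frac{\varrho(\dd\lambda)}{N^{-1}+1-\lambda}\le\sigma^2(2+11J^2H_N),
\]
where $\varrho$ is the spectral measure of $f$ for $\bP^\star$.

Under $\bP^\star$, the quantity $n\Var(\hat f_n)$ is the integral of $\sum_{|k|<n}(1-|k|/n)\lambda^{|k|}$ against $\varrho$. This sum is at most $n$. It is at most $(1+\lambda)/(1-\lambda)$ for $\lambda\ge0$, and at most $1$ for $\lambda<0$. For $n\le N$ it is therefore bounded by
\[
\min\Big\{N,\frac2{1-\lambda}\Big\}\le\frac{3}{N^{-1}+1-\lambda}.
\]
Finally, $J\le H_N/\log2$ gives $3(2+11J^2H_N)\le75H_N^3$.

\textbf{Point (iv).} We derive a weak Poincar\'e inequality from Cheeger's argument; see \cite{alpw,lawler-sokal}. By hypothesis, the stationary lifted chain satisfies
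\[
\PP(X_0\in B,\,X_n\notin B)=\PP(X_0\notin B,\,X_n\in B)\ge\Pi(B)/4\qquad\text{if }s\le\Pi(B)\le1/2.
\]
Let $0\le g\le w$ have median $m$. Put $c=\inf\{t\ge m:\Pi(g>t)\le s\}$ and $u=(\min(g,c)-m)_+$. For $t\ge0$, the set $\{u^2>t\}$ is empty or has measure in $[s,1/2]$. Integrating over $t$ gives
\[
\tfrac12\|u\|^2\le\E\big|u(X_0)^2-u(X_n)^2\big|\le2\|u\|\big(2\cD(\bK^n,u)\big)^{1/2}.
\]
Thus $\|(g-m)_+\|^2\le\|u\|^2+sw^2\le32\cD(\bK^n,u)+sw^2$. The same argument applies below the median, and the squared increments of the two truncations add up to at most those of $g$. With \eqref{eq:star} we get
\[
\Var_\Pi(g)\le704\,nH_n\cD^\star(g)+2sw^2.
\]
Let $g_k$ be the density of the lazy chain at time $k$ with respect to $\Pi$, and let $V_k=\Var_\Pi(g_k)$. By reversibility $0\le g_k\le w$. The lazy kernel has its spectrum in $[0,1]$, so $V_{k+1}\le V_k-\frac12\cD^\star(g_k)$. Therefore
\[
V_{k+1}-2sw^2\le\Big(1-\frac1{1408\,nH_n}\Big)(V_k-2sw^2).
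\]
The claim follows by induction, since $V_0\le w$. \qed

\section{Proofs of Section 4}

Both proofs use the identity
\begin{equation}\label{eq:integral}
\int_0^\infty\log^2(1+r/t)\,\dd t=\frac{\pi^2}{3}\,r,\qquad r\ge0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ghmc}}\label{app:ghmc}

In this proof, positions are written $(x,y)$ and velocities $(u,v)$. All estimates are for large $n$. Set
\[
s=n^{0.95},\qquad D=n^{0.42},\qquad w=n^{0.4},\qquad B=n^{0.01},\qquad\Lambda=[0,n]\times[-n^2,n^2].
\]
Fix a smooth function $b:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
W(y)=B\sum_{j\in\Z}b\Big(\frac{y-jD}{w}\Big),\qquad\varsigma(y)=(-1)^{\lfloor y/D\rfloor},\qquad\psi(x)=\log\frac{\min(\max(x,s),n)}{s}.
\]
The test function is $g(x,y)=\varsigma(y)\psi(x)$. It satisfies $|g|\le\log n$.

We first study a limit model. Its potential on $\Lambda$ is $\one\{x>s\}W(y)$. Its integrator is OBABO with gradient $(0,\one\{x>s\}W'(y))$, and a step fails if it leaves $\Lambda$. GHMC treats a failure as a rejection. Assumption~\ref{ass:integrator} and \eqref{eq:energy} still hold, since they use no regularity of the force. The ridges of $W$ cut the region $\{x>s\}$ into channels, while $\{x\le s\}$ is flat.

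The function $W$ vanishes outside a fraction $O(w/D)$ of $\Lambda$. So the target density is at most $2/|\Lambda|$, and the marginal density of $x$ lies between $1/(2n)$ and $2/n$. Consider a leapfrog step with both ends in $\{x>s\}$. It moves $y$ by at most $|v|+1$. By \eqref{eq:energy} and the error bound for the trapezoidal rule,
\begin{equation}\label{eq:small}
|\cE|\le\tfrac1{12}\|W'''\|_\infty(|v|+1)^3+\tfrac14\|W'\|_\infty\|W''\|_\infty(|v|+1)=O\big(n^{-1.18}(|v|+1)^3\big).
\end{equation}

\emph{Step 1: MALT in the limit model.} We show that $\cD(\bP_\ell,g)\le8\ell/n$ for $\ell\le n\log^2n$.

No force acts on $x$. Extend its motion beyond a failure. The increments $d_i=x_i-x_{i-1}$ then form a stationary standard Gaussian autoregression with coefficient $e^{-\gamma}$, independent of $x_0$. We use the symmetry of $\mu_\ell\wedge\mu_{\ell,\ell}$, the bound $\psi(x+r)-\psi(x)\le\log(1+r/x)$ for $x,r>0$, and \eqref{eq:integral}. This gives
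\[
\tfrac12\int(\psi(x_\ell)-\psi(x_0))^2\,\dd(\mu_\ell\wedge\mu_{\ell,\ell})\le\E\big[(\psi(x_\ell)-\psi(x_0))_+^2\big]\le\frac2n\cdot\frac{\pi^2}{3}\,\E|x_\ell-x_0|\le\frac{7\ell}{n}.
\]
The increments of $g$ and $\psi$ have the same absolute value, unless $x_0>s$, $x_\ell>s$ and $\varsigma(y_0)\ne\varsigma(y_\ell)$. A trajectory that stays in $\Lambda$ can do this in two ways.

First, it may visit $\{x\le s\}$. Then some $0<i<\ell$ has $x_i\in[0,s]$ and $d_i\le0\le d_{i+1}$. Given the increments, $x_i$ has density at most $2/n$. Also $\PP(d_i\le0\le d_{i+1})=\arccos(e^{-\gamma})/(2\pi)=O(1/n)$. This case has probability $O(\ell s/n^2)=O(\ell n^{-1.05})$.

Second, it may stay in $\{x>s\}$. Then $(y,v)$ follows the OBABO integrator for $W$. Outside an event of probability $n^{-2}$, its initial energy $W(y)+v^2/2$ is at most $B/4$, and all Gaussian draws are at most $\log n$ in absolute value. While the energy is at most $B/2$, a refreshment increases it by $O(n^{-1}\sqrt B\log n)$. By \eqref{eq:small}, a leapfrog step increases it by $O(n^{-1})$. Over $n\log^2n$ steps the total increase is $O(\sqrt B\log^3n)=o(B)$, so the energy stays below $B/2$. Thus $y$ remains at distance more than $w$ from $D\Z$, and moves by at most $\sqrt B+1<w$ per step. Hence $\varsigma(y)$ is constant.

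By \eqref{eq:dirichlet}, $\cD(\bP_\ell,g)\le7\ell/n+O(\ell n^{-1.05}\log^2n)\le8\ell/n$.

\emph{Step 2: GHMC in the limit model.} We show that $\cD(\bK^n,g)\ge2c\log^2n$ for some $c>0$.

In the stationary chain, the state just before each test has law $\Pi_*$. Call an iteration \emph{bad} if this state or its test satisfies one of the following:
\begin{itemize}
\item $|u|+|v|>\log n$, or $|y|>n^2-2\log n$;
\item $|x-s|\le\log n$ and $\mathrm{dist}(y,D\Z)\le3w$;
\item $x>s$ and $\mathrm{dist}(y,D\Z)\le w$;
\item the current and proposed positions lie in $\Lambda\cap\{x>s\}$, and the proposal is rejected.
\end{itemize}
These events have respective probabilities $O(n^{-2}\log n)$, $O(n^{-1.02}\log n)$, $O(e^{-B})$ and, by \eqref{eq:small}, $O(n^{-1.18})$. So with probability $1-o(1)$, none of the first $n$ iterations is bad.

A step within $\Lambda\cap\{x\le s\}$ has no energy error. Neither has a step that crosses the line $x=s$ in an iteration that is not bad, since $W$ and $W'$ vanish at both of its ends. In the absence of bad iterations, we deduce two facts.
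\begin{itemize}
\item[(a)] The chain agrees with the \emph{ideal chain}, which has the same start and Gaussian draws, and flips exactly when the proposed $x$ is outside $[0,n]$.
\item[(b)] The sign $\varsigma(y)$ changes only during steps with both ends in $\{x\le s\}$.
\end{itemize}

In the ideal chain, $(x,u)$ evolves autonomously. Up to the sign changes due to flips, $u$ is an autoregression, which stays within $0.01$ of $u_0$ for $n$ iterations with probability $1-o(1)$. Let $A$ be the event that it does, that $x_0\in[n/4,n/3]$, and that $u_0\in[-1,-2/3]$. The probability of $A$ is bounded below by a positive constant. On $A$, the particle enters $\{x\le s\}$ at a time $t_0$, flips exactly once at a time $t_1$, and is in $\{x\le s\}$ for the last time at $t_2\ge t_1+s/2$. It ends at $x_n\in[n/4,n]$.

Condition on the whole path of $(x,u)$, and on the state up to time $t_1+1$. No force acts between $t_1$ and $t_2$. So $y_{t_2}$ is Gaussian, with variance of order $\gamma(t_2-t_1)^3\asymp n^{0.85}$. This is much larger than $D^2=n^{0.84}$. Hence the laws of $y_{t_2}$ and $y_{t_2}+D$ are $o(1)$ apart in total variation. Since $\varsigma(y+D)=-\varsigma(y)$, we have $\varsigma(y_{t_2})\ne\varsigma(y_{t_0})$ with conditional probability $1/2+o(1)$.

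We now use (a) and (b). With probability bounded below, $g(X_0)$ and $g(X_n)$ have opposite signs and absolute values at least $\log(n/(4s))=0.05\log n-\log4$. This proves the claim of Step 2.

\emph{Step 3: smoothing.} Fix $n$. Let $\chi_k:\R\to[0,1]$ be smooth, equal to zero on $(-\infty,s]$ and to one on $[s+1/k,\infty)$. Define
\[
\Phi_k(x,y)=\chi_k(x)W(y)+k\,\mathrm{dist}((x,y),\Lambda)^2.
\]
This potential is $C^1$ with a Lipschitz gradient. As $k\to\infty$, its target $\Pi_k$ converges in total variation to that of the limit model. Up to a vanishing error, we may thus use the same initial state and random draws in all models. Almost surely, no position or proposal of the limit model lies on $\{x=s\}$ or on $\partial\Lambda$.

Consider GHMC first. For large $k$, a proposal inside $\Lambda$ and its energy error are those of the limit model. A proposal outside $\Lambda$ has an energy error that tends to $+\infty$. Hence the first $n$ iterations agree with the limit model for large $k$. By dominated convergence, $\cD(\bK^n,g)$ converges to its value in that model.

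Consider now MALT with a fixed $\ell$. If the trajectory of the limit model stays in $\Lambda$, it is unchanged for large $k$, and so is $\Delta_\ell$. Suppose instead that it first leaves $\Lambda$ at step $i$. The OBABO positions $r_j\in\R^2$ satisfy
\[
r_{j+1}=r_j+e^{-\gamma}(r_j-r_{j-1})-\tfrac12(1+e^{-\gamma})\nabla\Phi_k(r_j)+\zeta_j,
\]
with noise terms $\zeta_j$ that do not depend on $k$. By induction, a coordinate that is out of range at step $i$ has exact order $k^{j-i}$ at each step $j>i$. So the trajectory ends outside $\Lambda$ for large $k$. The accepted trajectories that end outside $\Lambda$ have mass at most $\Pi_k(\Lambda^c)$, because their measure is bounded by $\mu_{\ell,\ell}$. This mass tends to zero, so $\cD(\bP_\ell,g)$ converges as well.

Choose $k$ so large that $\cD(\bK^n,g)\ge c\log^2n$, and that $\cD(\bP_\ell,g)\le9\ell/n$ for the finitely many $\ell\le n\log^2n$. For larger $\ell$, we have $\cD(\bP_\ell,g)\le2\log^2n\le2\ell/n$. \qed

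\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\textbf{Point (i).} The kernel $\bO$ multiplies odd functions of the velocity by $1-2p$. Since $(1-2p)^2\le1-1/(48n)$, condition \eqref{eq:damping} holds with $L=48n$.

Suppose for a moment that $p=0$. Then $(|x|,v)$ runs through a deterministic cycle of length $2n$, and the arm is redrawn at each passage through the hub. Split $g=g_{\rm s}+g_{\rm a}$ into its symmetric and antisymmetric parts under $x\mapsto-x$, and take $N=16n$. The average of $g_{\rm s}$ over $N$ iterations is constant. The variables $g_{\rm a}(X_i)$ and $g_{\rm a}(X_j)$ are uncorrelated when $|i-j|\ge2n$. Thus $\Var(\hat g_N)\le(4n/N)\|g_{\rm a}\|^2\le\Var_\Pi(g)/4$. So the right side of \eqref{eq:averaging} is at least $\frac34\Var_\Pi(g)$.

Now let $p=1/(96n)$. With probability at least $1-2Np=2/3$, the kernel $\bO$ reverses no velocity during $N$ iterations. Given this event, the chain is the stationary chain with $p=0$. Hence the right side of \eqref{eq:averaging} is at least $\frac12\Var_\Pi(g)$, and $\tau\le16n$.

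From any state, the chain visits the hub within $2n$ iterations with probability at least $1-4np\ge1/2$. After such a visit, $f$ has conditional mean zero. Therefore $|\langle f,\bK^kf\rangle|\le2^{-\lfloor k/(2n)\rfloor}$. Summing over $k$ and using $\|f\|^2\ge1/2$ gives $\IAC_f(\bK)\le16n$.

\textbf{Point (ii).} The first inequality is \eqref{eq:variational}. For the second, let $X\sim\Pi$ and $X'\sim\bT_\ell(X,\cdot)$. The pair is exchangeable, $|X-X'|\le\ell$, and $|X|$ is uniform on $\{0,\dots,n-1\}$.

To change arms, a trajectory must arrive at the hub, and one of the next two applications of $\bO$ must reverse its velocity. Otherwise its next step fails. Since $\Pi_*\bQ\le\Pi_*$, a given step arrives at the hub with probability at most $1/n$. The same holds for $\widehat\bQ$. Hence
\[
\PP(XX'<0)\le2\ell\cdot\frac1n\cdot2p=\frac{\ell}{24n^2}.
\]

Take $g(x)=\mathrm{sign}(x)\log(1+|x|)$. Exchangeability and \eqref{eq:integral} give
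\[
\cD(\bT_\ell,g)\le\frac1n\sum_{r=1}^n\log^2\Big(1+\frac\ell r\Big)+2\log^2n\cdot\frac{\ell}{24n^2}\le\frac{4\ell}{n}.
\]
Moreover $\langle f,g\rangle=\log(n!)/n\ge\frac12\log n$ and $\|f\|\le1$. By \eqref{eq:variational},
\[
1+\IAC_f(\bT)\ge\frac{n\log^2n}{8m_1}.
\]

It remains to show that $1+\IAC_f(\bT)\ge n^{3/2}/(3\sqrt{m_2})$. We use two more test functions in \eqref{eq:variational}. For $g(x)=x$, we have $\cD(\bT,g)\le m_2/2$ and $\langle f,g\rangle\ge n/4$. For $g=f$, we have $\cD(\bT,f)\le1/n+m_1/(12n^2)$ and $\|f\|^2\ge1/2$. Thus
\[
1+\IAC_f(\bT)\ge\max\Big\{\frac{n^2}{4m_2},\ \Big(\frac1n+\frac{m_1}{12n^2}\Big)^{-1}\Big\}.
\]
If $m_1\le12n$, the second term is at least $n/2$, and the geometric mean of the two terms is at least $n^{3/2}/\sqrt{8m_2}$. If $m_1>12n$, the second term is at least $6n^2/m_1\ge6n^2/\sqrt{m_2}$. The claim follows in both cases. \qed

\section{Proofs of Section 5}\label{app:robust}

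\subsection{Proof of Proposition~\ref{prop:robust}}

Write $p_i=e^{-\Delta_i}$ and $g_i=g(x_i)$. Consider one iteration of $\bS_\ell$ at stationarity. By \eqref{eq:shift}, the initial index $i$, the trajectory and the selected index $j$ have joint law
\[
\frac1{\ell+1}\cdot\frac{p_ip_j}{p_0+\dots+p_\ell}\,\mu_\ell(\dd z_{0:\ell}).
\]
This is symmetric in $i$ and $j$, so $\bS_\ell$ is reversible. With $\bar g=\sum_ip_ig_i/\sum_ip_i$, we also get
\[
\cD(\bS_\ell,g)=\frac1{\ell+1}\int\sum_{i=0}^\ell p_i(g_i-\bar g)^2\,\dd\mu_\ell.
\]
Let $i+k\le\ell$. Since $\bQ$ and $\widehat\bQ$ are Markov, $(z_i,\dots,z_{i+k})$ has law $\mu_k$ under $p_i\mu_\ell=\mu_{\ell,i}$. By \eqref{eq:dirichlet},
\begin{align*}
2\cD(\bP_k,g)&=\int(p_i\wedge p_{i+k})(g_{i+k}-g_i)^2\,\dd\mu_\ell\\
&\le2\int\big[p_i(g_i-\bar g)^2+p_{i+k}(g_{i+k}-\bar g)^2\big]\,\dd\mu_\ell.
\end{align*}
Summing over $0\le i\le\ell-k$ gives $2(\ell+1-k)\cD(\bP_k,g)\le4(\ell+1)\cD(\bS_\ell,g)$. Hence
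\[
\cD(\bP_k,g)\le4\,\cD(\bS_\ell,g)\qquad\text{whenever }\ell\ge2k.
\]

For $k\le L$, let $j\in\{1,\dots,J\}$ be determined by $2k\le2^j<4k$. Then $\cD(\bS,g)\ge2^{-j}\cD(\bS_{2^j},g)\ge\cD(\bP_k,g)/(16k)$. Multiplying by $16k$ and averaging over $k\sim q$ proves the first inequality.

The integers $k$ that correspond to a given $j$ satisfy $\sum k^{-2}\le2\cdot2^{-j}$. Since $q^\star(k)\le k^{-2}$,
\[
\cD(\bP^\star,g)\le\sum_{k\le L}\frac{\cD(\bP_k,g)}{k^2}\le8\sum_{j=1}^J2^{-j}\cD(\bS_{2^j},g)\le8\,\cD(\bS,g).
\]
Finally, the mean number of steps is $J/(1-2^{-J})\le J+1\le\log_2L+3$. \qed

\end{document}
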